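# Observation spillover for diffusion-reaction systems with a point sensor in several space dimensions — a billiard approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion-reaction equation with constant coefficients on a smooth bounded domain in $\mathbb R^d$ is considered, with Dirichlet boundary control, an interior point sensor and an observer containing the first $n$ modes. Observation spillover is measured by the $L^\infty$-gain $\gamma_n$ of the neglected modes. It is shown that $\gamma_n=O(n^{(d-3)/(2d)})$, so that the gain tends to zero for $d\le 2$. In the borderline dimension $d=3$ it tends to zero for all sensor positions outside a set of Hausdorff dimension at most one. For convex domains in $\mathbb R^3$ with real-analytic boundary the exceptions are determined completely: the gain fails to tend to zero if and only if the domain is a ball, the sensor is at its centre and the actuator profile has nonzero mean. In all other configurations of this class, fixed nominally stabilizing gains stabilize the system for every sufficiently large $n$. As a by-product, the Dirichlet eigenfunction expansion of an $H^2$ function on such a domain converges at every interior point, except possibly at the centre of a ball. Examples show that the exception can destabilize the closed loop and that analyticity cannot be replaced by smoothness.

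## 1. Introduction

A modal observer predicts the output of a distributed parameter system from finitely many modes, while the sensor responds to all of them. The difference is fed back and may destroy stability [1]. The usual remedy is to keep the gains and to add modes to the observer. This relies on the input-output gain of the remaining modes becoming small.

Compensators of this kind go back to, e.g., [5, 15], and the required order is estimated in [7] for bounded input and output operators. Dirichlet actuation combined with point sensing is harder, because the modal series of the gain does not converge absolutely. Grüne and Meurer [6] treat this combination by a small-gain argument, grouping the modes into blocks whose contributions nearly cancel. They verify their block condition on an interval for rational sensor positions and leave irrational positions open. They also assume $\sum_k1/|\lambda_k|<\infty$, which excludes the Laplacian in dimension $d\ge2$. Other designs avoid the conditionally convergent series. A dynamic extension is used on an interval in [10]. In [11], which covers $d\le3$, the exact value at the sensor of a lifting of the boundary input is built into the observer.

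This leaves the following question for the unmodified observer of [6]: *in which domains, and at which sensor positions, does the cancellation actually fail?*

The question is related to the Pinsky phenomenon, that is, the divergence of the Fourier expansion of a piecewise smooth radial function at the centre of a ball in $\mathbb R^3$ [13]. For Fourier integrals of indicator functions, Kahane [9] showed that among analytic surfaces this behavior singles out the sphere. Wave equation methods, including results on compact manifolds, are developed in [4, 14, 18]. The threshold $d=3$ and bounds of the type in Theorem 5.1(i) are familiar from these works. In Kahane's setting, a wave leaves the surface once and never returns. In a bounded domain it is reflected indefinitely, so it may focus after any number of reflections, and it may concentrate on clusters of eigenvalues.

The present contribution controls both effects. For $d=3$ and any smooth bounded domain, the positions at which spillover persists form a set of Hausdorff dimension at most one. If the domain is convex with analytic boundary, only the centre of a ball remains. To the best of our knowledge, neither statement has appeared before, for observers or for Dirichlet eigenfunction expansions. The estimates on short spectral windows adapt the method of Sogge, Toth and Zelditch [16, 17]; see [20] for integrals over submanifolds. The use of analyticity to obtain a common return time is taken from [17, 21], and focal points of planar analytic billiards are studied in [2]. The geometric step added here compares focusing families of trajectories with the double normals of the domain.

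Section 2 presents two prototypes and Section 3 the general model. Section 4 contains the auxiliary estimates, from which the main result and its consequences are derived in Section 5. Section 6 gives the two counterexamples, and Section 7 concludes.

### Notation

The Fourier transform on $\mathbb R$ is $\mathcal Fm(t)=\int m(s)e^{-\mathrm ist}ds$, and $\mathcal L$ is the Laplace transform. For an even function $\psi$ we set $\psi_\omega(s)=\psi(s-\omega)+\psi(s+\omega)$. An *$(A,\ell)$-majorant* is an even Schwartz function $\mu\ge0$ with $\mu\ge1$ on $[-A,A]$ and $\operatorname{supp}\mathcal F\mu\subset(-\ell,\ell)$. By dilation, one exists for all $A,\ell>0$. Surface measure is written $|\cdot|$, and constants $C$ may change from line to line.

## 2. Two prototype systems

Consider $\partial_tx=\Delta x+rx$ in the unit ball of $\mathbb R^d$, with $x=u$ on the boundary and output $x(t,\xi)$. Let $\lambda_k=r-\omega_k^2$, $b_k$ and $c_k$ be the eigenvalues and the modal input and output coefficients.

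For $d=1$, the even solutions form the prototype of [6]. The $i$-th even mode has $\omega_k=(i-\frac12)\pi$ and
$$b_kc_k=2(-1)^{i+1}\omega_k\cos(\omega_k\xi),$$
and the odd modes have $b_k=0$. The static gains $b_kc_k/|\lambda_k|$ oscillate with an amplitude of order $1/i$.

For $d=3$ and $\xi=0$, only the radial modes contribute. They have $\omega_k=i\pi$ and
$$b_kc_k=2(-1)^{i+1}(i\pi)^2. \tag{1}$$
The static gains now tend to $2$ in modulus, so the residual is never small. Our aim is to find out how exceptional this second situation is.

## 3. The general model

### 3.1 Problem setup

Let $\Omega\subset\mathbb R^d$ be a bounded domain with smooth boundary $\Gamma$ and outer normal $\nu$. Given $r\in\mathbb R$, a real actuator profile $b\in L^2(\Gamma)$ and $\xi\in\Omega$, consider
$$\partial_tx=\Delta x+rx,\qquad x|_\Gamma=b\,u(t),\qquad x(0)=x_0\in L^2(\Omega),\qquad y(t)=x(t,\xi). \tag{2}$$
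Fix any real orthonormal basis of Dirichlet eigenfunctions, $-\Delta\phi_k=\omega_k^2\phi_k$ with $0<\omega_1\le\omega_2\le\dots$, and put
$$\lambda_k=r-\omega_k^2,\qquad b_k=-\int_\Gamma b\,\partial_\nu\phi_k,\qquad c_k=\phi_k(\xi).$$
By Weyl's law, $\omega_k/k^{1/d}$ has a positive limit. All $C^p(\overline\Omega)$-norms of $\phi_k$ grow at most polynomially. For continuous $u$, solutions are understood in the mild sense, so $x_k=\langle x,\phi_k\rangle$ satisfies $\dot x_k=\lambda_kx_k+b_ku$.

### 3.2 Slow and fast dynamics and the modal compensator

Let $\Lambda_s=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, $\boldsymbol b_s=(b_k)_{k\le n}$ and $\boldsymbol c_s=(c_k)_{k\le n}$. As in [6], the compensator is
$$\dot{\hat{\boldsymbol x}}=\Lambda_s\hat{\boldsymbol x}+\boldsymbol b_su+\boldsymbol l\,(y-\boldsymbol c_s^T\hat{\boldsymbol x}),\qquad u=-\boldsymbol k^T\hat{\boldsymbol x}. \tag{3}$$
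The gains $\boldsymbol k,\boldsymbol l$ are fixed vectors in $\mathbb R^j$, extended by zeros for $n\ge j$. The unmodelled output $y_f=y-\sum_{k\le n}c_kx_k$ is
$$y_f(t)=\sum_{k>n}c_ke^{\lambda_kt}x_k(0)+(h_n*u)(t),\qquad h_n(t)=\sum_{k>n}b_kc_ke^{\lambda_kt},\quad t>0. \tag{4}$$
Point evaluation is legitimate here, since by Lemma 4.3 the kernel $h_0$ is bounded near $t=0$, locally uniformly in $\xi$. For $\lambda_{n+1}<0$, the $L^\infty$-gain and the static gain of the fast subsystem are
$$\gamma_n=\int_0^\infty|h_n(t)|\,dt,\qquad G_n=\int_0^\infty h_n(t)\,dt .$$
We call $\xi$ **critical** if $n^{(3-d)/(2d)}\gamma_n$ does not tend to zero. For $d=3$ this means that $\gamma_n\not\to0$.

## 4. Assumptions and auxiliary estimates

**Assumption 4.1.** Condition (A1) is imposed throughout, and the others only where stated.

- **(A1)** $\Omega$ is a bounded domain with $C^\infty$ boundary, and $b\in L^2(\Gamma)$.
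- **(A2)** $d\ge2$, $\Omega$ is convex, and $\Gamma$ is real-analytic.
- **(A3)** For some $\alpha>0$ we have $\lambda_{j+1}<-\alpha$, and for $n=j$ the eigenvalues of $\Lambda_s-\boldsymbol b_s\boldsymbol k^T$ and $\Lambda_s-\boldsymbol l\boldsymbol c_s^T$ have real parts less than $-\alpha$.

We abbreviate
$$\beta=\frac{d+1}2,\qquad \Omega_\ell=\{z\in\Omega:\operatorname{dist}(z,\Gamma)\ge\ell\},\qquad M_n(z)=\sum_{k\le n}b_k\phi_k(z),$$
and write $M_n=M_n(\xi)$ and $M(s)=\sum_{\omega_k\le s}b_kc_k$. For an even Schwartz function $m$ and a polynomially bounded sequence $(v_k)$,
$$\sum_km(\omega_k)v_k=\frac1{2\pi}\int\mathcal Fm(t)\sum_kv_k\cos(\omega_kt)\,dt, \tag{5}$$
where the last sum is a tempered distribution.

### 4.1 Estimates under Assumption (A1)

**Lemma 4.2.** *Let $m$ be an even Schwartz function with $\operatorname{supp}\mathcal Fm\subset(-\ell,\ell)$, and let $f$ be a distribution supported in $\Omega_\ell$. Then $\sum_km(\omega_k)\langle f,\phi_k\rangle\phi_k$ is obtained by applying the Fourier multiplier $m(|\zeta|)$ on $\mathbb R^d$ to $f$. Moreover, for $z,z'\in\Omega_\ell$, $\omega\ge1$ and any $(A,\ell)$-majorant $\mu$,*
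$$\sum_km(\omega_k)b_k\phi_k(z)=0, \tag{6}$$
$$\Big|\sum_k\mu_\omega(\omega_k)\phi_k(z)\phi_k(z')\Big|\le C_\mu\,\omega^{d-1}(1+\omega|z-z'|)^{-(d-1)/2}, \tag{7}$$
$$\sum_{|\omega_k-\omega|\le1}\phi_k(z)^2\le C_\ell\,\omega^{d-1},\qquad\sum_{|\omega_k-\omega|\le1}b_k^2\le C\omega^2\|b\|^2. \tag{8}$$

*Proof.* By (5), the first sum is a superposition of the waves $\cos(t\sqrt{-\Delta})f$ with $|t|<\ell$. These have not reached $\Gamma$ and therefore agree with the free waves. In particular, the sum vanishes near $\Gamma$. Taking $f=\delta_z$ and integrating the normal derivative against $b$ gives (6).

The sum in (7) equals $(2\pi)^{-d}\int\mu_\omega(|\zeta|)e^{\mathrm i\zeta\cdot(z'-z)}d\zeta$. The estimate follows in polar coordinates from the standard bound $|\int_{S^{d-1}}e^{\mathrm i\theta\cdot w}d\theta|\le C(1+|w|)^{-(d-1)/2}$. Setting $z=z'$ gives the first inequality in (8).

The second inequality is elementary for $d=1$. For $d\ge2$, [3, Theorem 1.3] states that
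$$\sum_{|\omega_k^2-E|\le\sqrt E}\langle\partial_\nu\phi_k,\cdot\rangle\,\partial_\nu\phi_k$$
has norm at most $CE$ on $L^2(\Gamma)$ for $E\ge1$. A bounded number of such windows covers $|\omega_k-\omega|\le1$. ∎

Fix an even Schwartz function $\rho$ with $\int\rho=1$ and $\operatorname{supp}\mathcal F\rho\subset(-1,1)$. For $T>0$ define the smoothed cutoff
$$\chi_{n,T}(s)=\int_{-\omega_n}^{\omega_n}T\rho(T(s-s'))\,ds',\qquad\mathcal F\chi_{n,T}(t)=\frac{2\sin(\omega_nt)}{t}\,\mathcal F\rho(t/T).$$
The rapid decay of $\rho$ implies, for every $p$,
$$|\mathbf 1_{k\le n}-\chi_{n,T}(\omega_k)|\le C_p(1+T|\omega_k-\omega_n|)^{-p}. \tag{9}$$
By (6),
$$M_n(z)=\sum_k\big(\mathbf 1_{k\le n}-\chi_{n,\ell}(\omega_k)\big)b_k\phi_k(z),\qquad z\in\Omega_\ell. \tag{10}$$
This identity replaces the block condition of [6]: only modes close to the cutoff contribute significantly.

**Lemma 4.3.** *For $z\in\Omega_\ell$ we have $|M_n(z)|\le C_\ell\|b\|\omega_n^\beta$. Moreover, $h_0$ is bounded on $(0,1]$, uniformly in $\xi\in\Omega_\ell$.*

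*Proof.* By (8), the sum of $|b_k\phi_k(z)|$ over $|\omega_k-\omega|\le1$ is at most $C_\ell\|b\|\omega^\beta$. The first claim follows from (9) and (10).

For the second, let $\vartheta\in C_c^\infty(-\ell,\ell)$ be even and equal to $1$ near $0$. Split $m(s)=e^{-ts^2}$ by multiplying $\mathcal Fm(\tau)=\sqrt{\pi/t}\,e^{-\tau^2/4t}$ with $\vartheta$ and with $1-\vartheta$. By (6), the first part does not contribute to $h_0(t)$. The second part stays bounded in the Schwartz space for $0<t\le1$. ∎

**Lemma 4.4.** *We have $\gamma_n=O(\omega_n^{\beta-2})$, and the three conditions*
$$M_n=o(\omega_n^\beta),\qquad\gamma_n=o(\omega_n^{\beta-2}),\qquad G_n=o(\omega_n^{\beta-2})$$
*are equivalent. They hold exactly when $\xi$ is not critical. In particular, criticality does not depend on $r$.*

*Proof.* Let $\varepsilon>\limsup|M_n|\omega_n^{-\beta}$ and write $\omega=\omega_n$. For large $n$ we have $|M_n|\le\varepsilon\omega^\beta$, $|M(s)|\le\varepsilon\max(s,\omega)^\beta$ for all $s$, and $\omega^2\ge2|r|$. Summation by parts gives
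$$\begin{aligned}e^{-rt}h_n(t)&=-M_ne^{-\omega^2t}+\int_\omega^\infty M(s)\,2st\,e^{-s^2t}ds\\&=-M_ne^{-\omega^2t}+e^{-rt}h_0(t)-\int_0^\omega M(s)\,2st\,e^{-s^2t}ds.\end{aligned}$$
For $t\le\omega^{-2}$, the second line and Lemma 4.3 yield $|h_n(t)|\le C\varepsilon\omega^\beta+C$. For $t\ge\omega^{-2}$ we use the first line together with $e^{(r-s^2)t}\le e^{-s^2t/2}$ for $s\ge\omega$. After rescaling,
$$\int_{\omega^{-2}}^\infty|h_n|\,dt\le2\varepsilon\omega^{\beta-2}\Big(1+\int_1^\infty\!\!\int_1^\infty s^{\beta+1}t\,e^{-s^2t/2}\,ds\,dt\Big).$$
Hence $\limsup\omega_n^{2-\beta}\gamma_n\le C\varepsilon$. This proves the bound, and it shows that the first condition implies the second. The second clearly implies the third.

Finally, $b_kc_k=|\lambda_k|(G_{k-1}-G_k)$ for $k$ beyond some $n_0$, so that
$$M_n=\text{const}-|\lambda_n|G_n+\sum_{n_0<k<n}(\omega_{k+1}^2-\omega_k^2)G_k .$$
Since $\omega_{k+1}/\omega_k$ is bounded, the third condition implies the first. The statement on criticality follows from Weyl's law. ∎

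The next lemma shows that the bound of Lemma 4.3 can be attained only near a bounded number of points at a time. Its first step is a large-values argument of Halász–Montgomery type.

**Lemma 4.5.** *Let $d\ge2$ and $\ell,\varepsilon>0$. There are constants $P,B$ such that, for every integer $N\ge1$, the set*
$$Z_N=\{z\in\Omega_\ell:\ |M_n(z)|>\varepsilon N^\beta\text{ for some }n\text{ with }N\le\omega_n<N+1\}$$
*is covered by $P$ balls of radius $B/N$.*

*Proof.* First fix one such $n$, put $\omega=\omega_n$, and let $a_k$ be the coefficient of $\phi_k$ in (10). By (8) and (9), $\sum a_k^2\le CN^2$. For the same reason there is $A$, independent of $n$, such that
$$v=\sum_{|\omega_k-\omega|\le A}a_k\phi_k$$
differs from $M_n(\cdot)$ by at most $\varepsilon N^\beta/4$ on $\Omega_\ell$.

Suppose that $|M_n(z_i)|>\varepsilon N^\beta/2$ at points $z_1,\dots,z_q\in\Omega_\ell$ with mutual distances at least $B/N$. Let $\sigma_i$ be the sign of $v(z_i)$ and let $\mu$ be an $(A,\ell)$-majorant. The Cauchy–Schwarz inequality and (7) give
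$$\Big(\frac{q\varepsilon N^\beta}4\Big)^2\le\Big(\sum_i\sigma_iv(z_i)\Big)^2\le CN^2\sum_k\mu_\omega(\omega_k)\Big(\sum_i\sigma_i\phi_k(z_i)\Big)^2\le C'N^{2\beta}\big(q+q^2B^{-1/2}\big),$$
with $C'$ independent of $n$, $q$ and $B$. If $C'B^{-1/2}\le\varepsilon^2/32$, then $q\le32C'/\varepsilon^2$. A maximal separated set therefore yields a cover of $\{z\in\Omega_\ell:|M_n(z)|>\varepsilon N^\beta/2\}$ by boundedly many balls of radius $B/N$.

Now let $\delta>0$, and group the indices $n$ with $N\le\omega_n<N+1$ according to the integer part of
$$(\delta N)^{-2}\sum_{k\le n,\ \omega_k\ge N}b_k^2 .$$
By (8) there are at most $C\delta^{-2}+1$ groups, and $|M_n(z)-M_{n'}(z)|\le C\delta N^\beta$ on $\Omega_\ell$ if $n$ and $n'$ belong to the same group. Choose $C\delta\le\varepsilon/2$ and apply the first step to one index from each group. ∎

### 4.2 Estimates under Assumptions (A1) and (A2)

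A *trajectory* is a billiard path in $\overline\Omega$ with unit speed. The *normal trajectory* of $p\in\Gamma$ leaves $p$ at time $0$ in the direction $-\nu(p)$. By convexity, every line that meets $\Omega$ crosses $\Gamma$ transversally.

We use the propagation theorem of Melrose and Sjöstrand [12], [8, Theorems 24.2.1 and 24.5.3] in the following form.

> Let $w$ be an extendible distribution with $\partial_t^2w=\Delta w$ in $\mathbb R\times\Omega$. Outside $WF(w|_{\mathbb R\times\Gamma})$, the boundary wave front set $WF_b(w)$ consists of characteristic points and propagates along generalized bicharacteristics. It equals $WF(w)$ in the interior and contains $WF(\partial_\nu w|_{\mathbb R\times\Gamma})$.

Since $\Gamma$ is compact and analytic, no line has contact of infinite order with it. Each generalized bicharacteristic is therefore determined by any one of its points [8, Corollary 24.3.10]. By convexity, those through glancing points are the geodesics of $\Gamma$, which remain glancing. All others are trajectories with transversal reflections, finitely many in bounded time, and they depend continuously on their initial data.

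For $T\ge1$ define:

- $F_T$, the set of $p\in\Gamma$ whose normal trajectory passes through $\xi$ at a time in $(0,T]$;
- $L_T$, the set of $p\in\Gamma$ whose normal trajectory hits $\Gamma$ perpendicularly at a time in $(0,T]$;
- $\operatorname{dev}_T(\theta)=\min\{|\dot z(t)-\theta|:0<t\le T,\ z(t)=\xi\}$, where $z$ is the trajectory with $z(0)=\xi$ and $\dot z(0)=\theta\in S^{d-1}$, and $\min\emptyset=\infty$.

By continuous dependence, $F_T$ and $L_T$ are closed and $\operatorname{dev}_T$ is lower semicontinuous. The sets of focusing normals, looping normals and recurrent directions are
$$F=\bigcup_TF_T,\qquad L=\bigcup_TL_T,\qquad R=\{\theta:\inf_T\operatorname{dev}_T(\theta)=0\}.$$

**Lemma 4.6.** *Let (A2) hold.*

*(a) If $b\in C_c^\infty(\Gamma\setminus F_T)$, then $\sum b_kc_k\cos(\omega_kt)$ is smooth for $|t|<T$ and vanishes near $t=0$.*

*(b) If $b\in C_c^\infty(\Gamma\setminus L_T)$, then $\sum b_k^2\cos(\omega_kt)$ is smooth for $0<|t|<T$.*

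*(c) Let $K\subset S^{d-1}$ be compact with $\operatorname{dev}_T>\operatorname{diam}K$ on $K$. If $f\in\mathcal E'(\Omega)$ and $WF(f)\subset\{\xi\}\times\mathbb R_+K$, then $\sum|\langle f,\phi_k\rangle|^2\cos(\omega_kt)$ is smooth for $0<|t|<T$.*

*Proof.* The harmonic extension of $b$ has the coefficients $b_k/\omega_k^2$. Hence
$$w(t)=\mathbf 1_{t>0}\sum_k\frac{b_k}{\omega_k^2}\,(1-\cos\omega_kt)\,\phi_k \tag{11}$$
solves the wave equation in $\mathbb R\times\Omega$ with boundary value $\mathbf 1_{t>0}\,b$. For smooth $b$, the wave front set of this boundary value lies over $\{0\}\times\operatorname{supp}b$ and has zero component along $\Gamma$. Since $w=0$ for $t<0$, every singularity of $w$, followed backwards, must reach this set. So $WF_b(w)$ is carried by the normal trajectories starting in $\operatorname{supp}b$.

For $t>0$, the sum in (a) is $\partial_t^2w(t,\xi)$, which is therefore smooth for $t<T$. The sum is even, and it vanishes near $0$ by (5) and (6).

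For $t>0$, the sum in (b) is $-\partial_t^2\int_\Gamma b\,\partial_\nu w$. Integration over $\Gamma$ retains only singularities whose covector has zero component along $\Gamma$ [8, Theorem 8.2.12]. These correspond to perpendicular incidence, which does not occur for $0<t<T$.

The sum in (c) is $\langle\tilde w(t),\bar f\rangle$ with $\tilde w(t)=\cos(t\sqrt{-\Delta})f$. By the rules for products and integrals [8, Section 8.2], it can be singular at $t$ only if $(t,\xi;\tau,\zeta)\in WF(\tilde w)$ for some $\zeta\in\mathbb R_+K$. At time $0$, the bicharacteristic through this point lies over $WF(f)$. Its velocity is $-\zeta/\tau$, and $\tau$ is constant along it. After reversing or shifting time if necessary, we obtain a trajectory that leaves $\xi$ with direction in $K$ and returns at time $|t|$ with direction in $K$. For $0<|t|<T$ this is excluded. ∎

For a sequence $v=(v_k)$ and $T\ge1$ introduce the seminorms
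$$[v]_{a,T}=\limsup_{\omega\to\infty}\ \omega^{-a}\Big(\sum_{|\omega_k-\omega|\le1/T}|v_k|^2\Big)^{1/2}.$$
They are nonincreasing in $T$. By (8), $[b_k]_{1,1}\le C\|b\|$ and $[c_k]_{\beta-1,1}<\infty$. The proof of the next lemma follows the scheme of [16, Section 2].

**Lemma 4.7.** *Let (A2) hold. If $|L|=0$, then $[b_k]_{1,T}\to0$ as $T\to\infty$. If $|R|=0$, then $[c_k]_{\beta-1,T}\to0$ as $T\to\infty$.*

*Proof.* We first show that, for $a>0$,
$$[v]_{a,T}\le CT^{-1/2}[v]_{a,1} \tag{12}$$
whenever $[v]_{a,1}<\infty$ and $\sum|v_k|^2\cos(\omega_kt)$ is smooth for $0<|t|<T$. Here $C$ is independent of $v$ and $T$.

Let $\mu$ be a $(1,1)$-majorant, and let $\vartheta\in C_c^\infty(-1,1)$ be even and equal to $1$ near $0$. Write $\mu(Ts)=\psi(s)+\tilde\psi(s)$ with $\mathcal F\psi(t)=T^{-1}\vartheta(t)\mathcal F\mu(t/T)$. Then $|\psi(s)|\le C_pT^{-1}(1+|s|)^{-p}$ for every $p$. Summing over unit windows gives
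$$\limsup_{\omega\to\infty}\omega^{-2a}\sum_k|\psi_\omega(\omega_k)||v_k|^2\le CT^{-1}[v]_{a,1}^2.$$
The support of $\mathcal F\tilde\psi$ is a compact subset of $\{0<|t|<T\}$. So $\sum_k\tilde\psi_\omega(\omega_k)|v_k|^2\to0$ by (5) and the Riemann–Lebesgue lemma. This proves (12).

If $|L|=0$, then $C_c^\infty(\Gamma\setminus L_T)$ is dense in $L^2(\Gamma)$. Lemma 4.6(b), (12) and (8) give $[b_k]_{1,T}\le CT^{-1/2}\|b\|$ on this subspace. By (8), the estimate extends to all $b$.

Now let $|R|=0$. Fix $\vartheta_0\in C_c^\infty(\Omega)$ equal to $1$ near $\xi$. For $g\in C^\infty(S^{d-1})$ define the distribution
$$f_g(z)=\vartheta_0(z)\,(2\pi)^{-d}\int e^{\mathrm i\zeta\cdot(z-\xi)}g(\zeta/|\zeta|)\,d\zeta .$$
Then $f_1=\delta_\xi$ and $WF(f_g)\subset\{\xi\}\times\mathbb R_+\operatorname{supp}g$. The Fourier transform of $f_g$ has modulus $|g(\zeta/|\zeta|)|+O(1/|\zeta|)$. Apply Lemma 4.2 with $m=\mu_\omega$, where now $\mu$ is a $(1,\ell)$-majorant and $\operatorname{supp}\vartheta_0\subset\Omega_\ell$. Plancherel's theorem gives
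$$[\langle f_g,\phi_k\rangle]_{\beta-1,1}\le C\|g\|_{L^2(S^{d-1})}, \tag{13}$$
with $C$ independent of $g$.

Given $\varepsilon>0$, choose $\delta>0$ and a compact set $K_0\subset\{\inf_T\operatorname{dev}_T>\delta\}$ with $|S^{d-1}\setminus K_0|<\varepsilon^2$. Let $g_1,\dots,g_J$ be a smooth partition of unity on $S^{d-1}$ with supports of diameter less than $\delta$. For each $T$, choose a smooth $g$ with $0\le g\le1$ that equals $1$ on $K_0$ and is supported in the open set $\{\operatorname{dev}_T>\delta\}$. Then
$$\delta_\xi=f_{1-g}+\sum_{i=1}^Jf_{gg_i},$$
and Lemma 4.6(c) applies to each $f_{gg_i}$. By (12) and (13), $[c_k]_{\beta-1,T}\le C\varepsilon+CJT^{-1/2}$. Since $J$ does not depend on $T$, the claim follows. ∎

**Lemma 4.8.** *Let (A2) hold. If $|F|=0$, and if $|L|=0$ or $|R|=0$, then $\xi$ is not critical.*

*Proof.* Put $\Sigma_{n,T}=\sum_k\chi_{n,T}(\omega_k)b_kc_k$. We use (9), split the sum into windows of length $2/T$, and apply the Cauchy–Schwarz inequality in each. This yields
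$$\limsup_{n\to\infty}\omega_n^{-\beta}|M_n-\Sigma_{n,T}|\le C\,[b_k]_{1,T}\,[c_k]_{\beta-1,T}, \tag{14}$$
with $C$ independent of $T\ge1$. The limit passes under the sum over windows by (8) and dominated convergence. Similarly, (8), (9) and Lemma 4.3 give $|\Sigma_{n,T}|\le C\|b\|\omega_n^\beta$.

For $b\in C_c^\infty(\Gamma\setminus F_T)$, Lemma 4.6(a) and the Riemann–Lebesgue lemma show that
$$\Sigma_{n,T}=\frac1\pi\int\frac{\sin\omega_nt}{t}\,\mathcal F\rho(t/T)\sum_kb_kc_k\cos(\omega_kt)\,dt\longrightarrow0\qquad(n\to\infty).$$
Such $b$ are dense, and $\Sigma_{n,T}$ is linear in $b$. Hence $\Sigma_{n,T}=o(\omega_n^\beta)$ for all $b\in L^2(\Gamma)$.

The right-hand side of (14) therefore bounds $\limsup\omega_n^{-\beta}|M_n|$. As $T\to\infty$, one of its factors tends to zero by Lemma 4.7 and the other stays bounded. Lemma 4.4 completes the proof. ∎

### 4.3 A geometric consequence of Assumption (A2)

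**Lemma 4.9.** *Let (A2) hold. If $|F|>0$, or if both $|L|>0$ and $|R|>0$, then $\Omega$ is a ball with centre $\xi$.*

*Proof.* A *double normal* is a chord perpendicular to $\Gamma$ at both ends. Every chord of length $D=\operatorname{diam}\Omega$ is one. We use three facts.

(G1) For normal trajectories and for trajectories from $\xi$, the $m$-th reflection point and the direction after it are analytic functions of $p\in\Gamma$ and $\theta\in S^{d-1}$, respectively. This follows from transversality and the implicit function theorem. Both parameter manifolds are connected, so an analytic identity that holds on a set of positive measure holds everywhere.

(G2) Consider a smooth connected family of billiard paths with a fixed number of reflections. If each end is either fixed or meets $\Gamma$ perpendicularly, then the length is constant. Indeed, in the first variation the reflection law cancels the terms at the reflection points, and the end terms vanish.

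(G3) If all double normals have the same length, then every $p\in\Gamma$ is an end of a double normal of length $D$. To see this, note that $\Gamma$ contains no segment. So the support function $H$ is $C^1$ away from $0$, and $\nabla H(v)$ is the boundary point with outer normal $v$. A unit vector $v$ is a critical point of the width $H(v)+H(-v)$ on $S^{d-1}$ exactly when the chord from $\nabla H(-v)$ to $\nabla H(v)$ is parallel to $v$. This chord is then a double normal whose length is the width. By hypothesis, the maximal and minimal widths thus agree, and every $v$ is a critical point.

*The case $|F|>0$.* Let $p_0=p,p_1,\dots$ be the boundary points of the normal trajectory of $p$, and let $v_0,v_1,\dots$ be the outgoing directions. For some $m\ge0$, the identity $(\xi-p_m)\wedge v_m=0$ holds on a set of positive measure, and hence for all $p$ by (G1). By convexity, $\xi$ then lies on the chord $[p_m,p_{m+1}]$. By (G2), it is reached at a time $T$ independent of $p$.

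Let $[p,p']$ be any double normal. The normal trajectories of $p$ and $p'$ both run along this chord, and after $m$ reflections they are at opposite ends of it. Therefore $\xi\in[p,p']$ and
$$T=m|p-p'|+|\xi-p|=m|p-p'|+|\xi-p'| .$$
So $\xi$ is the midpoint, and $|p-p'|=T/(m+\frac12)$. By (G3), every boundary point has distance $D/2$ from $\xi$.

*The case $|L|>0$ and $|R|>0$.* By (G1) and (G2), there is $m'\ge1$ such that all normal trajectories hit $\Gamma$ perpendicularly at $p_{m'}$, at a common time. For a double normal, this time is $m'$ times its length. Hence (G3) applies.

Let $\mathcal M$ be the set of $m\ge1$ such that *every* trajectory from $\xi$ passes through $\xi$ between its $m$-th and $(m+1)$-th reflection. For $m\notin\mathcal M$, this happens only for a null set of directions, by (G1). Since $|R|>0$, the set $\mathcal M$ is not empty.

Let $m=\min\mathcal M$, and let $\eta(\theta)$ be the direction at the corresponding passage. By (G2), the passage occurs at a common time $T$. The map $\eta$ is analytic. It is onto, because time reversal gives $\eta(-\eta(\theta))=-\theta$. Thus subtracting $m$ from a larger element of $\mathcal M$ gives an element of $\mathcal M$, and so $\mathcal M=m\mathbb N$. For almost every $\theta$, the directions at the returns to $\xi$ are therefore exactly the iterates $\eta^i(\theta)$, $i\ge1$.

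The line from $\xi$ to a nearest boundary point is normal to $\Gamma$, so by (G3) it carries a double normal of length $D$. The trajectory along it is back at $\xi$ after $2m$ reflections at time $2mD$. This time also equals $2T$, whence $T=mD$.

Let $a(\theta)$ be the distance from $\xi$ to $\Gamma$ in the direction $\theta$. A loop from $\xi$ consists of a first segment, $m-1$ chords and a last segment. Hence
$$mD\le a(\theta)+(m-1)D+a(-\eta(\theta)),$$
and consequently
$$a(\theta)-a(\eta(\theta))\ \ge\ D-a(\eta(\theta))-a(-\eta(\theta))\ \ge\ 0. \tag{15}$$
So $a$ is nonincreasing along the orbits of $\eta$. For almost every $\theta\in R$, the iterates $\eta^i(\theta)$ come arbitrarily close to $\theta$, which forces $a(\eta(\theta))=a(\theta)$.

The middle term of (15) thus vanishes on a set of positive measure, and hence everywhere. Since $\eta$ is onto, every chord through $\xi$ has length $D$ and is perpendicular to $\Gamma$. Therefore $|p-\xi|$ is constant on $\Gamma$. ∎

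## 5. Main result

**Theorem 5.1.** *Consider (2) under Assumption (A1).*

*(i) For every $\xi\in\Omega$, $\gamma_n=O(n^{(d-3)/(2d)})$.*

*(ii) If $d\ge2$, the set of critical sensor positions has Hausdorff dimension at most one.*

*(iii) If (A2) holds, then $\xi$ is critical if and only if $\Omega$ is a ball, $\xi$ is its centre and $\int_\Gamma b\ne0$.*

*Proof.* Part (i) follows from Lemma 4.4 and Weyl's law.

For (ii), Lemma 4.4 shows that a critical point lies in infinitely many of the sets $Z_N$ of Lemma 4.5, for some rational $\ell,\varepsilon>0$. For every $s>1$ we have $\sum_{N\ge N_0}P(2B/N)^s\to0$ as $N_0\to\infty$. So $\limsup_NZ_N$ has zero $s$-dimensional Hausdorff measure, and so does the countable union over $\ell$ and $\varepsilon$.

For (iii), Lemmas 4.8 and 4.9 show that only the centre of a ball can be critical. By scaling, let $\Omega$ be the unit ball and $\xi=0$. The normalized radial eigenfunctions are
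$$\Big(\frac2{|S^{d-1}|}\Big)^{1/2}\frac{|z|^{1-d/2}J_{d/2-1}(\omega|z|)}{J_{d/2}(\omega)},\qquad J_{d/2-1}(\omega)=0 .$$
Their eigenvalues are simple, because by Siegel's theorem Bessel functions of nonnegative rational orders that differ by a positive integer have no common positive zero [19, §15.28]. All other eigenfunctions vanish at $0$. For a radial mode,
$$b_kc_k=C_d\,\frac{\omega_k^{d/2}}{J_{d/2}(\omega_k)}\int_\Gamma b,\qquad|J_{d/2}(\omega_k)|\sim\Big(\frac2{\pi\omega_k}\Big)^{1/2},$$
with $C_d>0$. If $\int_\Gamma b=0$, then $M_n=0$ for all $n$. Otherwise $|M_n-M_{n-1}|$ is of exact order $\omega_n^\beta$ along the radial modes, and $\xi$ is critical by Lemma 4.4. ∎

In particular, the exponent in (i) is sharp for every $d\ge2$. The next result is the small-gain argument of [6], with Theorem 5.1 in place of the block condition.

**Corollary 5.2.** *Let (A1) and (A3) hold. Suppose that $d\le2$, or that $d=3$ and $\xi$ is not critical. Then for all sufficiently large $n$ the closed loop (2), (3) satisfies*
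$$\|x(t)\|_{L^2}+|\hat{\boldsymbol x}(t)|\le C_ne^{-\alpha t}\big(\|x_0\|_{L^2}+|\hat{\boldsymbol x}(0)|\big),\qquad t\ge0.$$
*For $d=3$ under (A2), this covers every sensor position other than the centre of a ball.*

*Proof.* Multiplying all signals by $e^{\alpha t}$ replaces $r$ by $r+\alpha$, which does not affect criticality. It thus suffices to prove the estimate under (A3) with $\alpha=0$. In each of the stated cases, $\gamma_n\to0$.

The errors $e_k=x_k-\hat x_k$ satisfy $\dot e_k=\lambda_ke_k$ for $j<k\le n$. The vector $\tilde{\boldsymbol x}=(x_1,\dots,x_j,e_1,\dots,e_j)^T$ obeys
$$\dot{\tilde{\boldsymbol x}}=\tilde A\tilde{\boldsymbol x}+\tilde{\boldsymbol l}\Big(y_f+\sum_{j<k\le n}c_ke_k\Big),\qquad u=\tilde{\boldsymbol k}^T\tilde{\boldsymbol x}, \tag{16}$$
with $\tilde{\boldsymbol l}=(0,-\boldsymbol l)$ and $\tilde{\boldsymbol k}=(-\boldsymbol k,\boldsymbol k)$. The block triangular matrix $\tilde A$ is Hurwitz and independent of $n$.

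The first term of $y_f$ in (4) is bounded by $(\sum_{k>n}c_k^2e^{2\lambda_kt})^{1/2}\|x_0\|$. This bound decays exponentially, and by (8) it is $O(t^{-d/4})$ near $0$. It is therefore integrable for $d\le3$. With $q(t)=\tilde{\boldsymbol k}^Te^{\tilde At}\tilde{\boldsymbol l}$, the closed loop reduces to the Volterra equation
$$u=u_0+q*h_n*u,$$
where $u_0$ is continuous and $\|u_0\|_\infty\le C_n(\|x_0\|+|\hat{\boldsymbol x}(0)|)$.

This equation has a unique continuous solution. Once $\|q\|_{L^1}\gamma_n\le\frac12$, it satisfies $\|u\|_\infty\le2\|u_0\|_\infty$. Then (16) bounds $\tilde{\boldsymbol x}$. For $k>j$ we have $|x_k(t)|\le|x_k(0)|+|b_k/\lambda_k|\,\|u\|_\infty$, and $\sum_{k>j}b_k^2/\lambda_k^2<\infty$ by (8). ∎

**Corollary 5.3.** *Let $\Omega\subset\mathbb R^3$ be a smooth bounded domain and $f\in H^2(\Omega)$. Then*
$$\sum_{k\le n}\langle f,\phi_k\rangle\phi_k(\xi)\longrightarrow f(\xi)$$
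*for all $\xi\in\Omega$ outside a set of Hausdorff dimension at most one. If $\Omega$ is convex with analytic boundary, convergence at $\xi\in\Omega$ fails if and only if $\Omega$ is a ball with centre $\xi$ and $\int_\Gamma f\ne0$.*

*Proof.* Write $f=f_0+f_b$, where $f_0\in H^2\cap H_0^1$ and $f_b$ is the harmonic extension of $b=f|_\Gamma$. The expansion of $f_0$ converges in $H^2$, hence uniformly.

Take $r=0$. Then $\int_\tau^\infty h_0\,dt=(e^{\tau\Delta}f_b)(\xi)\to f_b(\xi)$ as $\tau\to0$, so that
$$f_b(\xi)-\sum_{k\le n}\langle f_b,\phi_k\rangle\phi_k(\xi)=G_n .$$
By Lemma 4.4, this tends to zero exactly when $\xi$ is not critical. Now apply Theorem 5.1. ∎

**Remark 5.4.** For $\Omega=(-1,1)$ and $b=1$, Theorem 5.1(i) gives $\gamma_n=O(1/n)$ for the prototype of [6] at every $\xi\in[0,1)$. The proof of Corollary 5.2, restricted to even functions, then gives stability at irrational positions as well. We make no claim about the block condition itself.

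**Remark 5.5.** Multiple unstable eigenvalues require several inputs and outputs. Then $h_n$ is a matrix, Theorem 5.1 applies to each actuator-sensor pair, and Corollary 5.2 holds with the same proof if its hypothesis is met by every pair.

## 6. Examples

### 6.1 Instability at the centre of the ball

Let $\Omega$ be the unit ball in $\mathbb R^3$, $b=1$, $\xi=0$ and, as in [6], $r=15$. Since $\omega_1^2=\pi^2$ and $\omega_2^2>20$, only the first mode is unstable. Take $j=1$ and place the controller and observer poles at $-\kappa_1$ and $-\kappa_2$, with $\kappa_1,\kappa_2\ge4\pi^2$. Then (A3) holds. We show that **the closed loop is unstable for all sufficiently large $n$ for which $I=\lfloor\omega_n/\pi\rfloor$ is odd.**

The transfer function of the plant is
$$\frac{\sqrt{s-r}}{\sinh\sqrt{s-r}}=1+2\sum_{i\ge1}(-1)^i\frac{s-r}{s-r+i^2\pi^2}.$$
The observer contains $I$ radial modes. Subtracting them by means of (1) leaves
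$$\mathcal Lh_n(s)=(-1)^I+2\sum_{i>I}(-1)^i\frac{s-r}{s-r+i^2\pi^2},$$
which tends to $-1$ locally uniformly along odd $I$. From (16) and $b_1c_1=2\pi^2$ we get
$$\mathcal Lq(s)=-\frac{g\,(s-\lambda_1)}{(s+\kappa_1)(s+\kappa_2)},\qquad g=\frac{(\lambda_1+\kappa_1)(\lambda_1+\kappa_2)}{2\pi^2}>\kappa_1+\kappa_2 .$$
The equation $\mathcal Lq\,\mathcal Lh_n=1$ therefore has the limit
$$s^2+(\kappa_1+\kappa_2-g)s+\kappa_1\kappa_2+g\lambda_1=0,$$
whose roots lie in the open right half-plane. By Hurwitz's theorem, $\mathcal Lq\,\mathcal Lh_n=1$ has a root $s$ with $\operatorname{Re}s>0$ for all large odd $I$.

For this root set $u=e^{st}$ and
$$\tilde{\boldsymbol x}=(s-\tilde A)^{-1}\tilde{\boldsymbol l}\,\mathcal Lh_n(s)\,e^{st},\qquad x_k=\frac{b_ke^{st}}{s-\lambda_k}\quad(k\ge2),\qquad e_k=0\quad(2\le k\le n).$$
By (4), $y_f=\mathcal Lh_n(s)e^{st}$, so this is a solution of the closed loop. Its real part is unbounded.

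### 6.2 A smooth convex domain with a critical position

Let $\Omega\subset\mathbb R^3$ be a smooth bounded domain that contains the unit ball $\mathbb B$. Suppose that $\Omega\cap U=\mathbb B\cap U$ for an open set $U$ meeting the unit sphere. A small outward bump on $\mathbb B$ gives such a domain that is convex, has positive curvature and is not a ball. Let $b\in C_c^\infty(\Gamma\cap U)$ with $\bar b=\frac1{4\pi}\int_\Gamma b\ne0$. We show that **$\xi=0$ is critical.**

For small $\varepsilon>0$ and $t\le\varepsilon$, the waves (11) for $\Omega$ and for $\mathbb B$ are supported in $U$ and therefore coincide. By finite propagation speed, they also coincide in the cone $t\ge\varepsilon$, $|z|<1+\varepsilon-t$. Hence $\sum b_kc_k\cos(\omega_kt)$ is the same for both domains near $t=\pm1$. By (1) and Poisson summation, it equals $2\bar b\,\delta''(t\mp1)$ there.

Let $\psi$ be an even Schwartz function such that $\mathcal F\psi$ is supported close to $\pm1$ and equals $1$ near these points. Then (5) gives
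$$-\int_0^\infty\psi_\omega'(s)M(s)\,ds=\sum_k\psi_\omega(\omega_k)b_kc_k=-\frac8\pi\,\bar b\,\omega^2\cos\omega .$$
If $M_n=o(\omega_n^2)$, the left-hand side would be $o(\omega^2)$. So $\xi$ is critical by Lemma 4.4, and Theorem 5.1(iii) is false for $C^\infty$ convex domains.

## 7. Conclusions

For Dirichlet actuation and interior point sensing, the cancellation among the neglected modes comes from the finite propagation speed of the associated wave equation. On smooth bounded domains it makes the spillover gain tend to zero at every sensor position in one and two dimensions, and outside a set of Hausdorff dimension at most one in three dimensions. Among convex three-dimensional domains with analytic boundary, the centre of the ball is the only possible exception.

The proof provides no rate for $\gamma_n\to0$ when $d=3$. We also do not know whether the dimension bound is attained, or whether convexity can be replaced by connectedness of the analytic boundary.
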